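\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vbar}{\overline{V}}
\newcommand{\vm}{\sigma^2}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Persistence, patience and steady-state costs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent with quadratic loss tracks a Gaussian AR(1) state by buying Gaussian signals at a constant price per unit of precision.
\cite{Davies-2026b} shows that if the price is low enough to sustain learning, then the agent's steady-state cost rises with persistence, the price and the shock variance, and falls with patience.
I derive all four conclusions from one chain of inequalities, without implicit differentiation or case distinctions.
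The lemma behind this chain also gives Davies' results on steady-state beliefs, and a direct proof that the steady state is the outcome of optimal behavior.

\vskip\baselineskip
\noindent{\itshape Keywords}: comparative statics, information acquisition, Kalman filter, revealed preference\par
\noindent{\itshape JEL classification}: C61, D83
\end{abstract}

\section{Introduction}

Someone who tracks a changing quantity pays for the information he buys and for the errors he still makes.
Does his total cost rise or fall when the quantity becomes more persistent, or when he becomes more patient?

\cite{Davies-2026b} answers this question for an agent with quadratic loss who buys Gaussian signals of a Gaussian AR(1) state at a constant price per unit of precision.
His main result assumes that the price is low enough to sustain learning.
It says that the steady-state cost rises with persistence, the price and the shock variance, and falls with patience.
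His proof, the only earlier one I know, uses a two-case analysis to sign the slope of the first-order condition.
It then makes four separate calculations, each resting on implicit differentiation.

I replace these calculations with a single comparison (Proposition~\ref{prop:cost}).
It combines two observations:
\begin{enumerate}
\item
written in terms of the variance \emph{before} each signal, the first-order condition is monotone in that variance and in all four primitives;
\item
the steady-state cost is the minimum of an explicit function of one variable, less a term that decreases in that same variance.
\end{enumerate}
The first observation tells us which way the pre-signal variance moves.
The second lets us compare two steady states by inserting one into the minimization problem solved by the other.
The argument occupies Appendices~\ref{app:target} and~\ref{app:cost}, and the only derivative it takes is that of the explicit function.

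The same observations give Davies' other comparative statics (Propositions~\ref{prop:rho}--\ref{prop:c}).
They also give the optimal policy at prices that sustain learning, with no appeal to a differentiable value function.
At higher prices the policy stated by Davies needs a correction, which I supply in Lemma~\ref{lem:policy}(ii).
The correction does not affect his steady-state results.

My tools are standard.
I regroup discounted costs so that each term depends on one choice, as \cite{Veinott-1965} does for inventories and \cite{Spence-Starrett-1975} do for accumulation problems.
Comparing the roots of monotone functions instead of differentiating them is the method of \cite{Milgrom-Roberts-1994}.
I borrow these ideas, but the proofs invoke no results from those papers or from Davies'.

The closest work is \cite{Davies-2026b}, to which the model and the conclusions of Propositions~\ref{prop:rho}--\ref{prop:cost} are due.
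He also shows, by differentiation, that the pre-signal variance rises with persistence, and he uses this in one of his four calculations.
\cite{Davies-2026a} obtains the effect of patience when the state is a random walk.
The form of the optimal policy is not new either.
\cite{Weber-Nguyen-2018} solve a linear-quadratic control problem in which the decision maker may hold the variance at a target, reduce it once, or never acquire information.
\cite{Panizon-2026} derives a target-variance policy for a physical control problem with linear precision costs.
\cite{Knochenhauer-etal-2024} analyze the sensitivity of the long-run variance in continuous time, with strictly convex costs.
My contribution is the shorter route to Davies' results.

\section{Model}

I use the model and notation of \cite{Davies-2026b}.

\paragraph{Environment}

At times $t=1,2,\ldots$ the state is $\theta_t=\rho\theta_{t-1}+\eta_t$, where $\rho\in(0,1)$.
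The initial state $\theta_0\sim\Ncal(0,\sigma_0^2)$ and the shocks $\eta_t\sim\Ncal(0,\vm)$ are independent, with $\sigma_0^2\ge0$ and $\vm>0$.

\paragraph{Information}

In each period the agent picks a precision $x_t\ge0$ and sees $\theta_t$ plus independent Gaussian noise with variance $1/x_t$.
Zero precision means no signal.

\paragraph{Prediction and posterior variances}

Write $P_t$ and $V_t$ for the conditional variances of $\theta_t$ just before and just after the time-$t$ signal.
They satisfy $P_1=\rho^2\sigma_0^2+\vm$ and
\[ \frac{1}{V_t}=\frac{1}{P_t}+x_t,\qquad P_{t+1}=\rho^2V_t+\vm. \]
Signal realizations do not enter these equations.
So a \emph{plan} is a sequence $(V_t)$ with $0<V_t\le P_t$ for all $t$.
Without signals, the variances converge to
\[ \Vbar\equiv\frac{\vm}{1-\rho^2}. \]

\paragraph{Costs}

The agent estimates $\theta_t$ by its posterior mean, so his expected squared error is $V_t$.
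He also pays $c>0$ per unit of precision.
His cost in period $t$ is therefore
\[ C(V_t,P_t)\equiv V_t+c\left(\frac{1}{V_t}-\frac{1}{P_t}\right). \]

\paragraph{Choices}

Future costs are discounted by the factor $\delta\in[0,1)$.
A choice of $V_t$ is \emph{optimal} if it begins a continuation plan that minimizes $\sum_{\tau\ge0}\delta^\tau C(V_{t+\tau},P_{t+\tau})$ given $P_t$.

\section{Optimal policy}

The choice $V_t$ affects next period's cost through the term $-c/P_{t+1}$.
Moving this term back one period gives
\begin{equation}
\label{eq:regroup}
\sum_{t\ge1}\delta^{t-1}C(V_t,P_t)=-\frac{c}{P_1}+\sum_{t\ge1}\delta^{t-1}g(V_t),
\end{equation}
where
\[ g(V)\equiv V+\frac{c}{V}-\frac{\delta c}{\rho^2V+\vm}. \]
The regrouping is valid, with both sides possibly $+\infty$, because the moved terms are bounded by $c/\vm$ in absolute value and $\delta<1$.
The condition $g'(V)=0$ is Davies' first-order condition
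\begin{equation}
\label{eq:foc}
\frac{1}{V^2}-\frac{\delta\rho^2}{(\rho^2V+\vm)^2}=\frac{1}{c}.
\end{equation}

Call the primitives $(\tilde\rho,\tilde\delta,\tilde c,\tilde\sigma^2)$ \emph{less favorable} than $(\rho,\delta,c,\vm)$ if
\[ \tilde\rho\ge\rho,\qquad\tilde\delta\le\delta,\qquad\tilde c\ge c,\qquad\tilde\sigma^2\ge\vm, \]
and at least one inequality is strict.
A tilde on any other object means that it is computed from the less favorable primitives.

\begin{lemma}
\label{lem:target}
Equation~\eqref{eq:foc} has exactly one positive root $V^*$.
Put $P^*\equiv\rho^2V^*+\vm$.
\begin{enumerate}
\item[(i)]
The function $g$ is strictly decreasing on $(0,V^*]$ and strictly increasing on $[V^*,\infty)$.
\item[(ii)]
Less favorable primitives have $\tilde P^*>P^*$.
\item[(iii)]
The inequalities $V^*<P^*$ and $V^*<\Vbar$ are each equivalent to
\begin{equation}
\label{eq:cheap}
c<\frac{\sigma^4}{(1-\delta\rho^2)(1-\rho^2)^2}.
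\end{equation}
\end{enumerate}
\end{lemma}

Appendix~\ref{app:proofs} contains the proofs.

Equation~\eqref{eq:regroup} suggests keeping $V_t$ as close to $V^*$ as possible.
Lemma~\ref{lem:policy} confirms this under~\eqref{eq:cheap}.
For completeness it also treats higher prices, although no later result needs them.

\begin{lemma}
\label{lem:policy}
The optimal choice at each time $t$ is unique.
\begin{enumerate}
\item[(i)]
If~\eqref{eq:cheap} holds, then it is $V_t=\min\{P_t,V^*\}$, and $V_t=V^*$ for all large $t$.
\item[(ii)]
If~\eqref{eq:cheap} fails, then it is $V_t=\min\{P_t,V^\dagger\}$ with $V^\dagger\equiv\sqrt{c(1-\delta\rho^2)}$, and $x_t=0$ for all $t\ge2$.
\end{enumerate}
\end{lemma}

Lemma~1 of \cite{Davies-2026b} states the rule $V_t=\min\{P_t,V^*\}$ without assuming~\eqref{eq:cheap}.
The envelope argument given there presumes that the agent will buy again next period, and the rule can fail when he will not.
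For example, take $\rho^2=\delta=1/2$, $\vm=1$, $\sigma_0^2=4$ and $c=12$.
Then~\eqref{eq:cheap} fails and $P_1=V^\dagger=3$, so the agent buys nothing.
But $g'(3)=11/75>0$, so $V^*<P_1$ and that rule would have him buy.

\section{Steady-state analysis}

Under~\eqref{eq:cheap}, the agent eventually begins every period with variance $P^*$ and ends it with variance $V^*$.
He does so by buying the precision
\[ x^*\equiv\frac{1}{V^*}-\frac{1}{P^*}>0. \]
A comparative static stated under~\eqref{eq:cheap} compares primitives that both satisfy it.
I number the propositions as Davies does.

\subsection{Steady-state variance and precision}

Persistence always raises $P^*$.
Its effect on $V^*$ depends on whether $P^*$ lies below or above $2\vm$, and this gives the following threshold.

\begin{proposition}
\label{prop:rho}
Fix $\delta>0$, $c$ and $\vm$, and put
\[ \rho^*\equiv\sqrt{\frac{\delta}{8}+\sqrt{\frac{\delta^2}{64}+\frac{\sigma^4}{c}}}. \]
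As a function of $\rho\in(0,1)$, the root $V^*$ strictly decreases where $\rho\le\rho^*$ and strictly increases where $\rho\ge\rho^*$.
\end{proposition}

Changes in $\delta$ or $c$ leave the relation $P^*=\rho^2V^*+\vm$ intact, so they move $V^*$ and $P^*$ together.

\begin{proposition}
\label{prop:delta}
Under~\eqref{eq:cheap}, raising $\delta$ strictly lowers $V^*$ and strictly raises $x^*$.
\end{proposition}

\begin{proposition}
\label{prop:c}
Under~\eqref{eq:cheap}, raising $c$ strictly raises $V^*$ and strictly lowers $x^*$.
\end{proposition}

\subsection{Steady-state cost}

The cost per period in the steady state is $C^*\equiv V^*+cx^*$.
Since $V^*$ minimizes $g$, we can write it as
\begin{equation}
\label{eq:split}
C^*=\min_{V>0}g(V)-\frac{(1-\delta)c}{P^*}.
\end{equation}
This identity leads to the main result.

\begin{proposition}
\label{prop:cost}
Under~\eqref{eq:cheap}, the cost $C^*$ is strictly increasing in each of $\rho$, $c$ and $\vm$, and strictly decreasing in $\delta$.
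More precisely, any less favorable primitives that also satisfy~\eqref{eq:cheap} have
\[ \tilde C^*-C^*\ge(1-\delta)\,c\left(\frac{1}{P^*}-\frac{1}{\tilde P^*}\right)>0. \]
\end{proposition}

All four effects have the same explanation.
The agent could keep the posterior variance at $\tilde V^*$, and doing so would cost him no more per period than it costs under the less favorable primitives.
He prefers $V^*$, even though its lower prediction variance requires a larger initial purchase of information.
So $V^*$ must be cheaper to maintain.

{\raggedright
}

\appendix

\section{Proofs}
\label{app:proofs}

\numberwithin{equation}{section}
\setcounter{equation}{0}

\subsection{Proof of Lemma~\ref{lem:target}}
\label{app:target}

Change variables from $V>0$ to $P=\rho^2V+\vm>\vm$.
Then $g'(V)=c\,(h(P)-1)/V^2$, where
\begin{equation}
\label{eq:h}
h(P)\equiv\frac{(P-\vm)^2}{c\rho^4}+\frac{\delta}{\rho^2}\left(1-\frac{\vm}{P}\right)^2
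=\frac{V^2}{c}+\frac{\delta\rho^2V^2}{P^2}.
\end{equation}

\begin{enumerate}
\item[(i)]
The first expression in~\eqref{eq:h} rises continuously and strictly from $0$ to $\infty$ on $(\vm,\infty)$.
So $h=1$ at exactly one point $P^*$, and $g'$ is negative before the corresponding $V^*$ and positive after it.

\item[(ii)]
The same expression is strictly decreasing in $\rho$, $c$ and $\vm$, and strictly increasing in $\delta$.
Since $\tilde P^*>\tilde\sigma^2\ge\vm$, this gives $h(\tilde P^*)>\tilde h(\tilde P^*)=1=h(P^*)$.
Hence $\tilde P^*>P^*$.

\item[(iii)]
The map $V\mapsto\rho^2V+\vm$ has fixed point $\Vbar$ and slope in $(0,1)$.
So $V^*<P^*$, $V^*<\Vbar$ and $P^*<\Vbar$ are equivalent.
The last says $1<h(\Vbar)=\Vbar^2/c+\delta\rho^2$, which is~\eqref{eq:cheap}.
\qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:policy}}

The problem is the same at every date, so take $t=1$ and any $P_1>0$.
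In each part I show that the stated rule attains a lower bound on~\eqref{eq:regroup}, and that no other choice of $V_1$ can attain it.

\begin{enumerate}
\item[(i)]
Let $U_1=P_1$ and $U_{t+1}=\rho^2U_t+\vm$ be the variances without signals.
Every plan has $V_t\le U_t$ by induction.
So Lemma~\ref{lem:target}(i) gives $g(V_t)\ge g(\min\{U_t,V^*\})$, with equality only at $V_t=\min\{U_t,V^*\}$.

The stated rule achieves equality at all dates.
It follows $U_t$ until $U_t$ first exceeds $V^*$, which happens because $U_t\to\Vbar>V^*$.
From then on both $U_t$ and $P_t$ exceed $V^*$, because $\rho^2V^*+\vm>V^*$, and so $V_t=V^*$.

\item[(ii)]
The failure of~\eqref{eq:cheap} means $V^\dagger\ge\Vbar$, so every plan has $P_{t+1}\le\max\{V_t,V^\dagger\}$.
In particular, the stated rule buys nothing after time~$1$.
Put $\lambda\equiv1/(1-\delta\rho^2)$ and $\phi(V)\equiv\lambda V+c/V$.
This function strictly decreases up to $V^\dagger$ and strictly increases afterwards, and
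\[ g(V_t)-\delta\lambda\vm=\phi(V_t)-\delta\phi(P_{t+1}). \]
Split $\phi=m+e$, where $m(V)\equiv\phi(\min\{V,V^\dagger\})$.
Then $m$ is nonincreasing, while $e$ is nondecreasing and vanishes exactly on $(0,V^\dagger]$.
Hence $m(V_t)\ge m(P_t)$ and $e(V_t)\ge e(P_{t+1})\ge0$, and so
\[ \phi(V_t)-\delta\phi(P_{t+1})\ge m(P_t)-\delta m(P_{t+1}). \]
Since $\delta<1$, equality holds exactly when $e(V_t)=0$ and $m(V_t)=m(P_t)$, that is, when $V_t=\min\{P_t,V^\dagger\}$.
The values $m(P_{t+1})$ lie between $\phi(V^\dagger)$ and $m(\vm)$.
So the discounted sum of the right-hand sides telescopes to $m(P_1)$, whatever the plan.
\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:rho}}

Use $\rho^2V^*=P^*-\vm$ to eliminate $\rho$ from the equation $h(P^*)=1$:
\[ \frac{(V^*)^2}{c}+\delta V^*k(P^*)=1,\qquad\text{where }k(P)\equiv\frac{1}{P}\left(1-\frac{\vm}{P}\right)>0. \]
Since $\delta>0$, the variance $V^*$ moves strictly opposite to $k(P^*)$.
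The function $k$ is a concave parabola in $1/P$, so it strictly increases up to $P=2\vm$ and strictly decreases afterwards.
By Lemma~\ref{lem:target}(ii), $P^*$ strictly increases in $\rho$.
Finally, $2\vm-P^*$ has the sign of
\[ h(2\vm)-1=\frac{\sigma^4}{c\rho^4}+\frac{\delta}{4\rho^2}-1, \]
which strictly decreases in $\rho>0$ and vanishes at $\rho^*$.
\qed

\subsection{Proof of Propositions~\ref{prop:delta} and~\ref{prop:c}}

With $\rho$ and $\vm$ fixed, the claims about $V^*=(P^*-\vm)/\rho^2$ follow from Lemma~\ref{lem:target}(ii).
The claims about $x^*$ follow from
\[ x^*=\frac{1}{V^*}\left(1-\frac{1}{\rho^2+\vm/V^*}\right), \]
in which both factors are strictly decreasing in $V^*$ and, under~\eqref{eq:cheap}, positive.
\qed

\subsection{Proof of Proposition~\ref{prop:cost}}
\label{app:cost}

Write $V\equiv\tilde V^*$ and $P\equiv\tilde P^*=\tilde\rho^2V+\tilde\sigma^2$.
Then
\begin{align*}
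\tilde C^*
&\ge V+\frac{c}{V}-\frac{c}{P}
&&\text{because $\tilde c\ge c$ and $\tilde x^*>0$,}\\
&\ge g(V)-\frac{(1-\delta)c}{P}
&&\text{because $P\ge\rho^2V+\vm$,}\\
&\ge C^*+(1-\delta)\,c\left(\frac{1}{P^*}-\frac{1}{P}\right)
&&\text{by~\eqref{eq:split}.}
\end{align*}
The last term is strictly positive by Lemma~\ref{lem:target}(ii).
Changing one primitive at a time gives the four monotonicity claims.
\qed

\end{document}
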